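# What the unordered overlapping spacings reveal about a sample, and the power of symmetric tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric spacings test sees the overlapping $m$-spacings of $n$ points on a circle, but not their order. We show that almost all of the order can be recovered from the values alone once $\gcd(n,m)\sqrt m$ is large compared with $n$, and almost none of it when this quantity is small compared with $n$. If $m$ divides $n$, the threshold is $m\asymp n^{2/3}$. Above it, symmetric tests are asymptotically as powerful as arbitrary rotation and reflection invariant tests, and they detect alternatives at distance $n^{-1/2}$ although $m=o(n)$. For $m$ dividing $n$, a symmetric test outperforms the Greenwood test already when $m\asymp n^{1/2}$.

**Keywords:** overlapping spacings, goodness of fit test, symmetric statistics, Greenwood statistic, contiguous alternatives, reconstruction threshold.

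## 1. Introduction

Let $X_1\le\dots\le X_{n-1}$ be an ordered sample from a density $f$ on $[0,1]$. Add $X_0=0$ and extend the sequence by $X_{k+n}=X_k+1$, so that it describes $n$ points on a circle. For $1\le m\le n/2$ the overlapping $m$-spacings are $D_{k,m}=X_{k+m}-X_k$, $k\in\mathbb Z_n$. We test $H_0: f=1$ against

$$H_1:\ f(x)=1+\delta\, l(x),\qquad 0\le x\le1, \tag{1.1}$$

where $\delta=\delta(n)\to0$. A statistic or test is called *symmetric* if it depends only on the unordered collection of the $D_{k,m}$. The usual examples are the sums

$$V_{n,m}=\sum_{k=0}^{n-1}h(nD_{k,m}). \tag{1.2}$$

The local power of these sums is well understood. For fixed $m$ the best choice is the Greenwood statistic, $h(x)=x^2$ (Cressie (1979), Kuo and Rao (1981)), and $U$-statistics of degree two do no better (Singh and Misra (2021)). For $m\to\infty$, $m=o(n)$, the relevant distance is $\delta=(nm)^{-1/4}$ (Hall (1986), Jammalamadaka et al. (1989)). This is of order $n^{-1/2}$ only if $m$ is proportional to $n$, a case treated by Hall (1986) and Guttorp and Lockhart (1989). Mirakhmedov (2025) takes $m$ to be a divisor of $n$ and shows, under regularity conditions, that the Greenwood test remains asymptotically most powerful in the class (1.2). Its efficacy tends to $3/4$, against $1/2$ for its counterpart based on disjoint spacings.

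For $m=1$ the slow rate is caused by symmetry itself: no symmetric test has nontrivial limiting power at $\delta=n^{-1/2}$ (Čibisov (1961); Lockhart (2016), Theorem 9). The proof uses exchangeability of the spacings, and Lockhart (2016, Section 6.1) notes that it does not apply to overlapping ones.

We ask whether anything is actually lost when overlapping spacings of high order are symmetrized. Can they be put back in order from their values alone? We find the threshold for this and derive its consequences for testing.

The answer comes from a second link between overlapping and disjoint spacings, in addition to the one found by Mirakhmedov (2025). If $m$ divides $n$, the overlapping spacings split into $m$ systems of disjoint spacings, each recognizable because it sums to one. These systems are unlabelled snapshots of $n/m$ moving particles. Two neighbouring particles move in opposite directions with the classical turning point probability $2/3$, and any other two do so with probability $1/2$. If the particles are sparse enough to be followed, their order is revealed.

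Related problems are the beltway problem, in which all interpoint distances are given (Skiena et al. (1990)), and the tracking of independent unlabelled particles (Kunisky and Niles-Weed (2022)). Our final gluing step uses uniqueness of overlaps, as in shotgun assembly (Mossel and Ross (2019)).

Throughout, $Y_0,\dots,Y_{n-1}$ are independent standard exponential variables, $\Phi$ is the standard normal distribution function, and $u_\alpha=\Phi^{-1}(1-\alpha)$. The symbols $P_i,E_i$ refer to $H_i$. Limits are taken as $n\to\infty$, and $C,c$ are positive constants that may change from line to line.

## 2. Results

Assume that $l$ is twice continuously differentiable and $\int_0^1l=0$, and write $\|l\|_2^2=\int_0^1l^2$. Set

$$N=\frac nm,\qquad g=\gcd(n,m),\qquad K=\frac ng,\qquad \lambda=\frac{K}{\sqrt m}=\frac{n}{g\sqrt m}.$$

Let $x_k=nD_{k,m}$ and let $\mathcal D=\{x_k\}$ be the unordered set of these numbers, which are almost surely distinct. The positive results assume that

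$$m\le n^{1-\gamma}\quad\text{for some fixed }\gamma>0. \tag{2.1}$$

**2.1. Recovery of the order.** An *arrangement* is a listing $z=(z_k)_{k\in\mathbb Z_n}$ of the elements of $\mathcal D$. A *rule* measurably assigns an arrangement to $\mathcal D$. Rotating or reflecting the circle does not change $\mathcal D$, so recovery is possible only up to the group $\mathbb G$ of the $2n$ maps $k\mapsto a\pm k$. The best expected proportion of correctly placed spacings is

$$\rho_{n,m}=\sup_{\text{rules}}E_0\max_{\sigma\in\mathbb G}\frac1n\#\{k: z_k=x_{\sigma(k)}\}.$$

**Theorem 2.1.**

1. *There is an absolute constant $C$ such that $\rho_{n,m}\le C/\log\lambda$ whenever $\lambda>1$.*
2. *For every $\beta\in(0,1)$ there is $\lambda_0(\beta)>0$ with the following property. If (2.1) holds and $\lambda\le\lambda_0(\beta)$, there is a rule for which, with $P_0$-probability tending to one, some $\sigma\in\mathbb G$ satisfies*

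$$\#\{k:z_k\ne x_{\sigma(k)}\}\le\beta n,\qquad \max_k|z_k-x_{\sigma(k)}|\le\log^{27}n. \tag{2.2}$$

The exponent 27 is not optimized. For comparison, the standard deviation of $x_k$ is of order $\sqrt m$, which here is at least of order $n^{1/3}$.

**Corollary 2.1.** *Under (2.1), $\rho_{n,m}\to1$ if $\lambda\to0$, and $\rho_{n,m}\to0$ if $\lambda\to\infty$. If $m$ divides $n$, these cases are $m/n^{2/3}\to\infty$ and $m/n^{2/3}\to0$, respectively.*

**Remark 2.1.** Divisibility of $n$ by $m$ is harmless in the study of (1.2), but here it is decisive. If $m\asymp n^{3/4}$ divides $n$, then $\rho_{n,m}\to1$, whereas $\rho_{n+1,m}\to0$ because $\gcd(n+1,m)=1$.

**2.2. Contiguous alternatives.** Call a test *invariant* if it is unchanged when the simple spacings $D_{k,1}$ are permuted by an element of $\mathbb G$. Such a test depends only on the $n$ points up to rotation and reflection. Every symmetric test is invariant. Above the threshold the converse holds asymptotically.

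**Theorem 2.2.** *Assume (2.1) and $\lambda\le\lambda_0(1/2)$. Let $\phi_n$ be any sequence of invariant tests. Then the symmetric test $\tilde\phi_n=E_0(\phi_n\mid\mathcal D)$ has the same size as $\phi_n$, and under every alternative (1.1) with $\delta=n^{-1/2}$,*

$$E_1\tilde\phi_n-E_1\phi_n\to0 .$$

**Corollary 2.2.** *Under the same conditions there is a sequence of symmetric tests of asymptotic size $\alpha\in(0,1)$, not depending on $l$, whose limiting power at $\delta=n^{-1/2}$ exceeds $\alpha$ for every $l\not\equiv0$.*

Thus Čibisov's theorem fails for overlapping spacings whenever $m$ divides $n$ and $Cn^{2/3}\le m\le n^{1-\gamma}$. In this range the rate $(nm)^{-1/4}$ is a limitation of the sums (1.2), and symmetry does not impose it.

**2.3. Improving the Greenwood test.** Some useful information about the order is available well below the threshold. Let $m$ divide $n$, and let

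$$G_t=\sum_{j=0}^{N-1}x_{t+jm}^2,\qquad t\in\mathbb Z_m,$$

be the Greenwood statistic of the disjoint spacings starting at $X_t$. The overlapping Greenwood statistic is $\sum_tG_t$. We also use the quadratic variation of the sequence $G_t$. Put

$$\Gamma_n=\sqrt N\Big(\frac1{nm}\sum_tG_t-m-1\Big),\qquad R_n=\sqrt N\Big(\frac1{8nm}\sum_t(G_{t+1}-G_t)^2-1\Big).$$

**Theorem 2.3.** *Suppose that $m$ divides $n$, that (2.1) holds, and that $m^2/n\to\kappa\in(0,\infty]$. Let $\delta=(nm)^{-1/4}$.*

1. *There is a symmetric statistic $\tilde R_n$, not depending on $l$, such that $P_i(\tilde R_n=R_n)\to1$ for $i=0,1$.*
2. *The vector $(\Gamma_n,R_n)$ is asymptotically normal, with mean $(0,0)$ under $H_0$, mean $(\|l\|_2^2,0)$ under $H_1$, and covariance matrix*
$$\begin{pmatrix}4/3&1\\1&4/3+2/\kappa\end{pmatrix}.$$
3. *The symmetric test of size $\alpha$ that rejects for large values of $\Gamma_n-\frac{3\kappa}{4\kappa+6}\tilde R_n$ has limiting power $\Phi(e(\kappa)\|l\|_2^2-u_\alpha)$, where*
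$$e^2(\kappa)=\frac{12\kappa+18}{7\kappa+24}>\frac34 .$$

*For $\kappa=\infty$ the formulas are read as limits.*

The ratio of this efficacy to that of the disjoint Greenwood test is $2e^2(\kappa)$. It increases with $\kappa$ from the familiar value $3/2$ to $24/7$.

**Remark 2.2.** These results concern the information contained in $\mathcal D$. The rules use exact values and exhaustive search, and are not proposed for numerical work. Part 1 of Theorem 2.1 concerns recovery only: we do not prove that $n^{2/3}$ is also necessary for power at $\delta=n^{-1/2}$. Nor do we claim that the test in Theorem 2.3 is optimal.

## 3. Proofs of Theorems

Indices of the $Y_k$ are taken modulo $n$, the cyclic distance is written $|k-k'|$, and $k\equiv t$ means congruence modulo $g$. Put $L=\lceil\log n\rceil$ and $\psi(x)=(1-|x|)_+$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the indices involved. Polynomially many such events may be intersected.

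The following statement combines Nualart and Peccati (2005), Peccati and Tudor (2005) and Theorem 1.2 of Nourdin et al. (2010).

**Assertion 3.1.** *Consider finitely many sequences of multilinear homogeneous polynomials of fixed degrees at least two. Suppose that, for independent standard normal arguments, their covariance matrix tends to a nonsingular $\Sigma$ and the fourth cumulant of each tends to zero. Then, for the arguments $Y_k-1$, they converge jointly in law to $\mathcal N(0,\Sigma)$.*

For deterministic weights $w_k$ set

$$Z_k=\sum_{i=k}^{k+m-1}w_iY_i,\qquad \bar Y=\frac1n\sum_iw_iY_i .$$

If all $w_k=1$, then $(Z_k/\bar Y)$ has the null law of $(x_k)$ and is independent of $\bar Y$. For Theorem 2.3 we also need the case in which $m$ divides $n$, $\delta=(nm)^{-1/4}$ and

$$\sum_kw_k=n,\qquad \max_k|w_k-1|\le C\delta,\qquad \max_{1\le k<n}|w_k-w_{k-1}|\le C\delta/n. \tag{3.1}$$

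Lemmas 3.1 and 3.2 cover both cases.

A log-concave density with variance $v$ is bounded by $v^{-1/2}$. Hence a signed sum of $a$ distinct variables $w_iY_i$ has density at most $Ca^{-1/2}$. In particular,

$$Z_k-Z_{k'}\ \text{ has density at most }\ C\min(|k-k'|,m)^{-1/2}. \tag{3.2}$$

The sets $\mathcal C_t=\{Z_k:k\equiv t\}$ are called *classes*. There are $g$ classes, each with $K$ elements. Let $\nu_t$ be the counting measure of $\mathcal C_t$. In both lemmas we assume (2.1) and $g\ge c\sqrt n$, so that

$$\lambda/N=\sqrt m/g\le Cn^{-\gamma/2},\qquad\lambda\le Cn^{1/4}. \tag{3.3}$$

**Lemma 3.1.** *For every interval $J$ we have $E\nu_t(J)\le C\lambda|J|$. W.o.p., for all $t$ and all intervals with $|J|\le L^5$,*

$$|\nu_t(J)-E\nu_t(J)|\le L^2\big(1+\sqrt{\lambda|J|}\big).$$

**Proof.** The first claim follows from the density bound. Cut $\mathbb Z_n$ into $O(N)$ arcs with lengths between $m/2$ and $m$. Let $\nu$ count the indices $k\equiv t$ in one arc for which $Z_k\in J$. If $k_1<\dots<k_p$ lie in this arc, then $Z_{k_i}$ has $k_i-k_{i-1}$ summands absent from $Z_{k_1},\dots,Z_{k_{i-1}}$. Successive conditioning gives

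$$E\binom\nu p\le\theta^{p-1}E\nu,\qquad\theta=C|J|\sum_{a\le m/g}(ag)^{-1/2}\le C|J|\sqrt m/g\to0 .$$

Thus $Ee^\nu-1\le2E\nu$, and so $E\nu^p\le2\,p!\,E\nu$.

The arcs can be divided into a bounded number of families within which the counts are independent. By Bernstein's inequality, $|\nu_t(J)-E\nu_t(J)|\le C(x+\sqrt{x\lambda|J|})$ with probability at least $1-Ce^{-x}$. Take $x=L^{3/2}$ and apply this to all intervals of length at most $2L^5$ with endpoints in $n^{-1}\mathbb Z\cap[0,2n]$. Other intervals are handled by monotonicity, since w.o.p. all $Z_k\le2n$. ∎

For signed measures put $\langle\mu,\mu'\rangle=\iint\psi(x-y)\,\mu(dx)\mu'(dy)$, and define

$$d(\mathcal C_s,\mathcal C_t)=\langle\nu_s-\nu_t,\nu_s-\nu_t\rangle .$$

**Lemma 3.2.**

(i) *Almost surely, the classes are exactly those subsets of $\{Z_k\}$ whose sum is $g^{-1}\sum_kZ_k$.*

(ii) *W.o.p., two distinct classes satisfy $d(\mathcal C_s,\mathcal C_t)\le1.4K$ if and only if $s-t\equiv\pm1$. This remains true when all $Z_k$ are divided by $\bar Y$.*

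**Proof.** (i) The linear form $\sum_{k\in I}Z_k-g^{-1}\sum_kZ_k$ in the $Y_i$ vanishes with positive probability only if it vanishes identically. This happens exactly when every arc of $m$ indices contains $m/g$ elements of $I$. Comparing two consecutive arcs gives $I+m=I$, so $I$ is a union of residue classes modulo $g$. Each residue class has $m/g$ elements in every such arc, which proves (i).

(ii) Let $t=s+u$ with $1\le u\le g/2$. Write $\mu=\nu_s-\nu_t=\sum_{k\equiv s}\mu_k$, where $\mu_k$ is the unit mass at $Z_k$ minus the unit mass at $Z_{k+u}$. We first estimate $Ed=\sum_{k,k'}E\langle\mu_k,\mu_{k'}\rangle$.

A diagonal term equals $2-2E\psi(Z_{k+u}-Z_k)$. For unit weights, $Z_{k+u}-Z_k$ is a sum of $u$ independent standard Laplace variables, and the sum of two of them has density at most $1/4$. The term is therefore $2-2/e<1.27$ for $u=1$, and at least $3/2$ for $u\ge2$. Under (3.1) these bounds change by $o(1)$, because $\psi$ is Lipschitz and at most four weights enter the argument.

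By (3.2), the terms with $0<|k-k'|<2m$ contribute $O(K\sqrt m/g)=o(K)$.

In the remaining terms $\mu_k$ and $\mu_{k'}$ are independent. Their total is at most $(\sum_k\|E\mu_k\|)^2$ in absolute value, where $\|\cdot\|$ denotes total variation. For unit weights $E\mu_k=0$. Under (3.1), Pinsker's inequality gives

$$\|E\mu_k\|^2\le C\sum_{i=k}^{k+m-1}(w_{i+u}-w_i)^2 .$$

So $\|E\mu_k\|=O(\sqrt m\,\delta/N)$, except for $O(1)$ indices $k\equiv s$ near $0$, for which it is $O(\sqrt m\,\delta)$. Hence $\sum_k\|E\mu_k\|=O(N^{-1/4})$. For large $n$ we conclude that $Ed\le1.3K$ if $u=1$, and $Ed\ge1.45K$ otherwise.

Now resample the $Y_i$ in one of the arcs of Lemma 3.1, obtaining $\mu'$ and $d'$. Since $\|\mu-\mu'\|\le Cm/g$,

$$|d-d'|=|\langle\mu-\mu',\mu+\mu'\rangle|\le C\frac mg\sup_{|J|\le2}\big(|\mu(J)|+|\mu'(J)|\big).$$

By Lemma 3.1 the supremum has $p$-norm $O(L^2(1+\sqrt\lambda))$ for each fixed $p\geq 2$. Burkholder's inequality for the martingale that reveals the arcs in turn, together with (3.3), gives

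$$\|d-Ed\|_p\le C_p\sqrt N\,\frac mg\,L^2(1+\sqrt\lambda)=O(Kn^{-\gamma/5}).$$

Markov's inequality with large $p$ proves the first claim of (ii).

Finally, w.o.p. $|\bar Y-1|\le Ln^{-1/2}$, and the two classes contain at most $CK(\lambda+L^4)$ pairs of points within distance 2. Division by $\bar Y$ therefore changes $d$ by $o(K)$. ∎

**Proof of Theorem 2.1, part 1.** We take unit weights and use an entropy argument of Fano's type. Write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy. Put

$$W_k=Z_k-m\bar Y+K^{-1}\sum_{i\equiv k}Y_i .$$

The map $Y\mapsto W$ is circulant. At an $n$th root of unity $\omega$ its eigenvalue is $1$ if $\omega^g=1$, and $(\omega^m-1)/(\omega-1)$ otherwise. Its determinant therefore has modulus $K^g/K\ge1$, and $\mathsf h(W)\ge\mathsf h(Y)=n$.

Let $S$ be $W$ sorted within each residue class, and let $\Pi=(\Pi_k)$ be the ranks within the residue classes. The mean of $W$ over a residue class equals that of $Y$. Hence $S$ determines every $\mathcal C_t$, and therefore $\mathcal D$.

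Permuting $W$ uniformly at random within the residue classes gives a vector with entropy $\mathsf h(S)+g\log K!$, whose coordinates have variance at most $4m$. The Gaussian maximum entropy bound yields

$$\mathsf H(\Pi\mid S)=\mathsf h(W)-\mathsf h(S)\ge n+g\log K!-\frac n2\log(8\pi em)\ge n(\log\lambda-C). \tag{3.4}$$

Fix a rule and let $\sigma$ be a maximizer in the definition of $\rho_{n,m}$. Let $I_k$ indicate that $x_k$ is correctly placed. Given $S$ and $\sigma$, the event $I_k=1$ determines $\Pi_k$. On $I_k=0$, apply Gibbs' inequality with the distribution on $\mathcal C_k$ proportional to $e^{-|z-Z_{k-1}|}$. With $U_k=\sum_{z\in\mathcal C_k}e^{-|z-Z_k|}$, this gives

$$\mathsf H(\Pi_k\mid S,\sigma,I_k,\Pi_{k-1})\le E\big[(1-I_k)(2|Z_k-Z_{k-1}|+\log U_k)\big].$$

Here $E|Z_k-Z_{k-1}|=1$, and (3.2) gives $EU_k\le1+C(\lambda+\sqrt m/g)\le C\lambda$. Since $\log U_k\le\log\lambda+U_k/\lambda$, the right side is at most $P(I_k=0)\log\lambda+C$.

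The variables $\sigma$, $\Pi_0$ and all the $I_k$ together have entropy at most $Cn$. By the chain rule,

$$\mathsf H(\Pi\mid S)\le Cn+\log\lambda\sum_kP(I_k=0).$$

Comparison with (3.4) gives $\sum_kP(I_k=1)\le Cn/\log\lambda$. ∎

**Proof of Theorem 2.1, part 2.** Take unit weights and $\lambda_0\le1$. Then $g\ge\sqrt n$ and $n^\gamma\le K\le\sqrt m$. Set

$$\tau=L^{10},\qquad T=L^{24},\qquad\Theta=2TL^2,\qquad\eta=\beta/540,$$

and fix $\varepsilon\in(0,\eta]$ such that $\varepsilon^{-\varepsilon}(1+\varepsilon)/(1-\varepsilon)\le e^{\eta^2/2}$.

It suffices to construct a rule for the set $\{Z_k\}=\bar Y\mathcal D$, with maximal error $\Theta$. Indeed, $\bar Y$ is independent of $(x_k)$ and tends to one. Such a rule therefore also succeeds, with probability tending to one, on $y_n\mathcal D$ for some nonrandom $y_n\in[1/2,2]$.

For an element $z$ of a class, let $r(z)$ be its rank in that class. Let $q(z)=\sum e^{-|z-z'|/2}$, the sum being over the other elements $z'$ of the class. Call an arrangement *admissible* if the following hold for all $t$ and $k$:

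- **(a)** The sets $\{z_i:i\equiv t\}$ and $\{z_i:i\equiv t+1\}$ are classes, and they satisfy $d\le1.4K$.
- **(b)** $|z_{k+1}-z_k|\le L^2$.
- **(c)** $\sum_{i=k}^{k+T-1}\big(q(z_i)+|r(z_{i+1})-r(z_i)|\big)\le\varepsilon T$.
- **(d)** $(z_{i+1}-z_i)(z_{i+m+1}-z_{i+m})<0$ for at least $(2/3-\varepsilon)T$ indices $i\in[k,k+T)$.

By Lemma 3.2(i), admissibility can be checked from the unordered set. The rule returns the lexicographically first admissible arrangement, or the increasing arrangement if there is none.

For $j\in\mathbb Z_K$ and $t\in\mathbb Z$, write $Z_j(t)=Z_{t+jm}$ and $Y_j(t)=Y_{t+jm}$. We call $j$ a *label* and $t$ the *time*. Then $\mathcal C_t=\{Z_j(t):j\in\mathbb Z_K\}$ and

$$Z_j(t+1)-Z_j(t)=Y_{j+1}(t)-Y_j(t). \tag{3.5}$$

*Step 1. A change of measure.* Consider a time window of length $T$, which by stationarity we take to be $[0,T]$. The $Z_j(0)$ are linear forms in the $K$ independent block sums $B_a=Y_{ag}+\dots+Y_{ag+g-1}$. The $Y_j(t)$, $0\le t<T$, are the first $T$ variables of these blocks.

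Let $P^*$ be the law under which all the $B_a$ and these $Y_j(t)$ are independent, with their original marginal laws, and $Z_j(t)$ is defined by (3.5). Let $p_b$ be the gamma density with shape $b$, and let $S_a$ be the sum of the first $T$ variables in block $a$. Then

$$\frac{dP}{dP^*}=\prod_a\frac{p_{g-T}(B_a-S_a)}{p_g(B_a)} .$$

Under $P$, the ratio $V=S_a/B_a$ is $\mathrm{Beta}(T,g-T)$ and independent of $B_a$. Each factor thus has $P$-mean $E(1-V)^{-1}=(g-1)/(g-T-1)$. Since $KT/g\le Tm/n\to0$, we get $E^*(dP/dP^*)^2\to1$. By Cauchy–Schwarz, an event concerning the window that holds w.o.p. under $P^*$ also holds w.o.p. under $P$.

Let $\mathcal F_t$ be generated by the $B_a$ and the $Y_j(s)$, $0\le s<t$. Under $P^*$, each increment (3.5) is standard Laplace and independent of $\mathcal F_t$. Two values can change their order only if one of them moves by at least half their distance. Therefore

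$$E^*\big(|r(Z_j(t+1))-r(Z_j(t))|\ \big|\ \mathcal F_t\big)\le2q(Z_j(t)). \tag{3.6}$$

*Step 2. The true arrangement is admissible w.o.p.* Condition (a) is Lemma 3.2, and (b) follows from the exponential tail. The product in (d) is negative exactly when $Y_{i+m}$ is the largest or smallest of $Y_i,Y_{i+m},Y_{i+2m}$. Within a window these events are independent and have probability $2/3$, so (d) follows from Hoeffding's inequality.

For (c), fix $j$ and put $\xi_t=q(Z_j(t))+|r(Z_j(t+1))-r(Z_j(t))|$. By Lemma 3.1 and (b), w.o.p. all $\xi_t\le L^5$. For $\tau\le t<T$, (3.6) gives

$$E^*(\xi_t\mid\mathcal F_{t-\tau})\le3\sum_{i\ne j}E^*\big(e^{-|Z_i(t)-Z_j(t)|/2}\mid\mathcal F_{t-\tau}\big).$$

The terms with $i=j\pm1$ are $O(\tau^{-1/2})$ by the density bound. Every other term equals $\Psi(Z_i(t-\tau)-Z_j(t-\tau))$, where $\Psi$ is the convolution of $e^{-|x|/2}$ with the density of a sum of $2\tau$ Laplace variables. The function $\Psi$ is even and log-concave, has integral 4, and is bounded by $C\tau^{-1/2}$.

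Cut the line into intervals of length $\sqrt\tau=L^5$. The suprema of $\Psi$ over these intervals add up to at most $C\tau^{-1/2}$. On the event of Lemma 3.1, each interval contains at most $(C\lambda+o(1))\sqrt\tau$ points of a class. On that event, therefore, $E^*(\xi_t\mid\mathcal F_{t-\tau})\le C\lambda+o(1)$, with an absolute constant $C$.

Apply Azuma's inequality under $P^*$ to $\min(\xi_t,L^5)$, separately along each progression of times with difference $\tau+1$. The total deviation from the conditional means is w.o.p. $O(L^6\sqrt{T\tau})=o(T)$. The first $\tau$ terms contribute $o(T)$. By Step 1, w.o.p. $\sum_{t<T}\xi_t\le(C\lambda+o(1))T$ under $P$. So (c) holds if $\lambda_0\le\varepsilon/(2C)$.

*Step 3. Condition (d) identifies neighbours.* Fix two nonrandom sequences of ranks $(a_t)_{t=0}^T$ and $(a'_t)_{t=0}^T$, each of total variation at most $\varepsilon T$, with $a_t\ne a'_t$ for all $t$. Let $j_t,j'_t$ be the labels having these ranks at time $t$. They are $\mathcal F_t$-measurable. Let $I_t$ indicate that

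$$\big(Z_{j_{t+1}}(t+1)-Z_{j_t}(t)\big)\big(Z_{j'_{t+1}}(t+1)-Z_{j'_t}(t)\big)<0 .$$

The increments (3.5) of two distinct labels have opposite signs with probability $2/3$ if the labels are adjacent, and $1/2$ otherwise. Also, $j_{t+1}=j_t$ if $a_{t+1}=a_t$ and the label $j_t$ keeps its rank. Hence (3.6) gives

$$\begin{aligned}E^*(I_t\mid\mathcal F_t)\le{}&\tfrac12+\tfrac16\mathbf 1\{j_t-j_t'=\pm1\}+2q(Z_{j_t}(t))+2q(Z_{j'_t}(t))\\&+|a_{t+1}-a_t|+|a'_{t+1}-a'_t|.\end{aligned} \tag{3.7}$$

The number of rank sequences with total variation at most $\varepsilon T$ is at most

$$K\varepsilon^{-\varepsilon T}\Big(\sum_{i\in\mathbb Z}\varepsilon^{|i|}\Big)^T\le Ke^{\eta^2T/2}.$$

For each pair, the Azuma–Hoeffding inequality bounds the $P^*$-probability that $\sum_{t<T}(I_t-E^*(I_t\mid\mathcal F_t))>\eta T$ by $e^{-2\eta^2T}$. So w.o.p. this happens for no pair and in no window. By Step 1 the same holds under $P$.

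Now let $z$ be an admissible arrangement with $z_k\in\mathcal C_k$ for all $k$. Write $z_j(t)=z_{t+jm}=Z_{\pi_t(j)}(t)$, where $\pi_t$ is a permutation of $\mathbb Z_K$. Apply the preceding bound to the rank sequences of $z_j(\cdot)$ and $z_{j+1}(\cdot)$. Let $A$ be the number of times in the window at which $\pi_t(j)$ and $\pi_t(j+1)$ are adjacent. By (c), (d) and (3.7),

$$(\tfrac23-\varepsilon)T\le\tfrac12T+\tfrac16A+4\varepsilon T+\eta T,\qquad\text{so}\qquad A\ge(1-36\eta)T. \tag{3.8}$$

*Step 4. Different runs are far apart.* A *run* is a sequence of 15 labels $(a,a+e,\dots,a+14e)$ with $e=\pm1$. We claim that, with probability tending to one, at every time the vectors of $Z$-values of any two different runs differ by more than $3\Theta$ in some coordinate.

Take time $0$. Up to their order, the forms $Z_j(0)$ are obtained from $(B_a)$ by a circulant matrix with eigenvalues $1+\omega+\dots+\omega^{m/g-1}$, where $\omega^K=1$. These eigenvalues are nonzero because $m/g$ and $K$ are coprime. Hence the forms are linearly independent.

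Two different runs agree in at most one position. The other positions define a graph on at least 14 labels with no isolated vertex, and this graph contains a forest with seven edges. So seven of the coordinate differences are linearly independent forms in $(B_a)$ with integer coefficients. Using a nonzero $7\times7$ minor and conditioning on the other $B_a$, we see that their joint density is at most $g^{-7/2}$.

Increasing $t$ by $g$ only shifts the labels, so $g$ times need to be considered. The probability that the claim fails is at most

$$4gK^2(6\Theta)^7g^{-7/2}\le C\Theta^7n^{-1/4}\to0 .$$

*Step 5. Every admissible arrangement is nearly correct.* The sequence $(Z_{-k})$ has the same law as $(Z_k)$, so we may assume the conclusions of Steps 2–4 for both. Let $z$ be admissible. By (a) and Lemma 3.2, it lists the classes in their true cyclic order or in the reverse order. After shifting $z$, and reflecting $Z$ if necessary, we have $z_k\in\mathcal C_k$ for all $k$.

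Fix $j$. By (3.8), at all but $15\cdot36\eta T=\beta T$ times $s$ of any window, the distinct labels $\pi_s(j),\dots,\pi_s(j+15)$ are consecutive, in increasing or decreasing order. Condition (b) holds for both $z$ and $Z$. It follows that for every $(j,t)$ there are $a\in\mathbb Z_K$ and $e=\pm1$ with

$$|z_{j+i}(t)-Z_{a+ie}(t)|\le\Theta,\qquad0\le i\le15. \tag{3.9}$$

By Step 4 the pair $(a,e)$ is unique. It does not change when $t$ is replaced by $t+1$, since $2\Theta+2L^2\le3\Theta$. It becomes $(a+e,e)$ when $j$ is replaced by $j+1$, as the 15 common coordinates show. Hence $e$ is constant and $a=a_0+ej$.

Since $z_j(t+m)=z_{j+1}(t)$, and likewise for $Z$, relation (3.9) at $(j,t+m)$ shows that the pair for $(j+1,t)$ is $(a+1,e)$. So $e=1$, and

$$|z_k-Z_{k+a_0m}|\le\Theta\quad\text{for all }k .$$

Whenever the 16 labels are consecutive, uniqueness forces $\pi_s(j)=a_0+j$. Thus $z_k=Z_{k+a_0m}$ for all but $\beta T$ of any $T$ consecutive indices. This proves (2.2). ∎

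**Proof of Corollary 2.1.** Apply Theorem 2.1 with arbitrarily small $\beta$, and note that $\lambda=n/m^{3/2}$ when $m$ divides $n$. ∎

**Proof of Theorem 2.2.** On the event (2.2), the $x_{\sigma(k)}$ are the scaled $m$-spacings of a rotated or reflected sample $X'$ with $X'_0=0$. For $0\le j<K$, the sum $n^{-1}\sum_{i<j}z_{im}$ estimates $X'_{jm}$ with error at most $Kn^{-1}\log^{27}n$. By periodicity, this gives estimates $\hat X_k$ for all $k\equiv0$. For such $k$ and $0<u<g$, put $\hat X_{k+u}=\hat X_k+u/n$.

W.o.p. every spacing of order $u\le g$ is within $L^2\sqrt g/n$ of $u/n$. Since $K\le\sqrt m$ and $g\le m$, with probability tending to one

$$\max_k|\hat X_k-X'_k|\le C\sqrt m\,n^{-1}\log^{27}n=o(n^{-1/2}). \tag{3.10}$$

Following Čibisov (1961) and Lockhart (2016), average the likelihood ratio over the group:

$$\Lambda(X)=\frac1{2n}\sum_{a=0}^{n-1}\sum_{e=\pm1}\prod_{i=1}^{n-1}f\big(e(X_{a+ei}-X_a)\big).$$

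Then $\Lambda:=\Lambda(X)=\Lambda(X')$, and $E_1\phi=E_0\phi\Lambda$ for every invariant test $\phi$. Also $E_0\Lambda^2\le\exp\|l\|_2^2$.

Extend $l$ to a bounded Lipschitz function on $\mathbb R$. Then $\log f$ has Lipschitz constant $O(n^{-1/2})$. By (3.10), replacing $X'$ by $\hat X$ changes the logarithm of each product by $o(1)$, uniformly in $a$ and $e$. Hence $\Lambda(\hat X)-\Lambda\to0$ in probability.

The statistic $\Lambda(\hat X)$ is symmetric. So for every fixed $A>0$,

$$E_0|\Lambda-E_0(\Lambda\mid\mathcal D)|\le2E_0|\Lambda-\min(\Lambda(\hat X),A)|\le 2A^{-1}\exp\|l\|_2^2+o(1).$$

The left side therefore tends to zero. The theorem follows from $E_0\tilde\phi_n=E_0\phi_n$ and

$$E_1\phi_n-E_1\tilde\phi_n=E_0\big[\phi_n(\Lambda-E_0(\Lambda\mid\mathcal D))\big].\qquad∎$$

**Proof of Corollary 2.2.** Let $\phi_n$ be the test of Watson (1961) applied to $X_0,\dots,X_{n-1}$, which is invariant. Its statistic converges in law to $\sum_{p\ge1}(2\pi p)^{-2}\chi_p$. Here the $\chi_p$ are independent chi-square variables with two degrees of freedom and noncentralities $2|\int_0^1l(x)e^{2\pi ipx}dx|^2$. If $l\not\equiv0$, some noncentrality is positive, so the limiting power exceeds $\alpha$. Now apply Theorem 2.2. ∎

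**Proof of Theorem 2.3.** Here $g=m$, $K=N\to\infty$ and $N=O(m)$. The hypothesis $H_0$ is the case $l=0$.

*Step 1. Reduction to independent variables.* Let $F$ be the distribution function of $f$. Put $q_i=F^{-1}(i/n)$ and $w_k=n(q_{k+1}-q_k)$. Then (3.1) holds and, uniformly,

$$w_k-1=-\delta\big(l(k/n)+o(1)\big),\qquad n(w_i^{-1}-w_{i-1}^{-1})=(f'/f)(q_i)+O(\delta/n).$$

Relative to the uniform law on the simplex, the simple spacings under $H_1$ and the vector $(w_kY_k/(n\bar Y))_k$ have the respective densities

$$\prod_{i=1}^{n-1}f(X_i)\qquad\text{and}\qquad\Big(\prod_kw_k^{-1}\Big)\Big(\sum_kD_{k,1}/w_k\Big)^{-n}.$$

Summation by parts gives

$$\sum_kD_{k,1}/w_k=1-\sum_{i=1}^{n-1}(w_i^{-1}-w_{i-1}^{-1})(X_i-q_i).$$

The event $\max_i|X_i-q_i|\le Ln^{-1/2}$ has probability tending to one under both laws. On this event, Taylor's formula shows that each log-density equals a constant plus $\sum_i(f'/f)(q_i)(X_i-q_i)+O(\delta L^2)$. Hence the total variation distance between the two laws tends to zero, and we may take $x_k=Z_k/\bar Y$.

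By Lemma 3.2, w.o.p. $\mathcal D$ determines the classes and the unordered pairs of consecutive classes. These determine $R_n$, which proves part 1.

*Step 2. Removing the weights.* Put

$$y_k=Y_k-1,\qquad\epsilon_k=w_k-1,\qquad v_k=w_ky_k+\epsilon_k,\qquad M=m\sqrt{nm}.$$

Differences of indices are represented in $(-n/2,n/2]$. For an even Lipschitz function $\varphi$ with compact support, let

$$F_n(\varphi)=(nm)^{-1/2}\sum_{a\ne b}\varphi\big((a-b)/m\big)y_ay_b .$$

Since $\bar Y=1+O_P(n^{-1/2})$,

$$M\Gamma_n=\sum_k(Z_k-m)^2-nm+o_P(M),\qquad\sum_k(Z_k-m)^2=m\sum_{a,b}\psi\big((a-b)/m\big)v_av_b .$$

Expand the last sum in the $y_k$.

- The constant term is $nm^2\delta^2(\|l\|_2^2+o(1))=M(\|l\|_2^2+o(1))$.
- The linear part has variance $O(nm^4\delta^2)=o(M^2)$.
- The diagonal part is $m\sum_aw_a^2y_a^2=nm+o_P(M)$.
- The off-diagonal part is $MF_n(\psi)+O_P(\delta M)$.

Thus

$$\Gamma_n=\|l\|_2^2+F_n(\psi)+o_P(1). \tag{3.11}$$

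Let $s(u)=\operatorname{sign}(u)\mathbf 1\{|u|<m\}$. Expanding the squares gives the identity

$$\bar Y^2(G_{t+1}-G_t)=2A_t(v),\qquad A_t(v)=\sum_{a\equiv t}\sum_bs(a-b)v_av_b .$$

In $A_t(v)-A_t(y)$, the quadratic part and the part linear in the $y_b$ have variance $O(n\delta^2)$. By (3.1), $\sum_{a\equiv t}|\sum_bs(a-b)\epsilon_b|=O(m\delta)$, which controls the part linear in the $y_a$ and the constant term. Hence, uniformly in $t$,

$$E(A_t(v)-A_t(y))^2=O(n\delta^2+m^2\delta^2)=O(\sqrt N+m/\sqrt N)=o(m).$$

Also $EA_t(y)^2\le2n$. By Cauchy–Schwarz, $\sum_tA_t(v)^2-\sum_tA_t(y)^2=o_P(M)$, and so

$$R_n=\frac1{2M}\Big(\sum_tA_t(y)^2-2nm\Big)+o_P(1).$$

*Step 3. Decomposition of $R_n$.* With $\eta_a=\sum_bs(a-b)y_b$, we have

$$\sum_tA_t(y)^2=\sum_a\eta_a^2+\sum_a\zeta_a+Q_n,$$

where

$$\zeta_a=(y_a^2-1)\eta_a^2+2y_ay_{a+m}\eta_a\eta_{a+m},\qquad Q_n=\sum_{a\equiv c,\ |a-c|\ge2m}y_ay_c\eta_a\eta_c .$$

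Let $E^{(a)}$ denote integration over $y_a$ alone. Since $E^{(a)}\zeta_a=0$, for $a\ne a'$ we have

$$E\zeta_a\zeta_{a'}=E\big[(\zeta_a-E^{(a')}\zeta_a)(\zeta_{a'}-E^{(a)}\zeta_{a'})\big].$$

The norm $\|\zeta_a-E^{(a')}\zeta_a\|_2$ is $O(\sqrt m)$ for $a'\notin\{a,a+m\}$, and vanishes for $|a-a'|\ge2m$. Moreover $\|\zeta_a\|_2=O(m)$. Hence $E(\sum_a\zeta_a)^2=O(nm^2)=o(M^2)$.

Put $\psi_1(x)=\psi(x)-\frac12\psi(x-1)-\frac12\psi(x+1)$. The sum $\sum_as(a)s(a+u)$ equals $2m\psi_1(u/m)+O(1)$, and vanishes for $|u|\ge2m$. It follows that $\sum_a\eta_a^2=2nm+2MF_n(\psi_1)+o_P(M)$. Therefore

$$R_n=F_n(\psi_1)+Q_n/(2M)+o_P(1). \tag{3.12}$$

*Step 4. The limit law.* The covariance of $F_n(\varphi)$ and $F_n(\tilde\varphi)$ tends to $2\int\varphi\tilde\varphi$. We have $\int\psi^2=2/3$ and $\int\psi(x)\psi(x-1)\,dx=1/6$. So $F_n(\psi)$ and $F_n(\psi_1)$ have limiting variances $4/3$ and limiting covariance $1$. For normal arguments their fourth cumulants are $O(nm^3/(nm)^2)=O(1/N)$.

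The polynomial $Q_n$ is multilinear of degree four, and hence uncorrelated with both. Its kernel is

$$\mathcal K(a,b,c,d)=s(a-b)s(c-d)\mathbf 1\{a\equiv c,\ |a-c|\ge2m\},\qquad\sum\mathcal K^2\sim4N^2m^3 .$$

Its variance is the sum of the inner products of $\mathcal K$ with the 24 kernels obtained by permuting the arguments. The identity and the exchange $(a,b)\leftrightarrow(c,d)$ each give $\sum\mathcal K^2$. Any other permutation either imposes an additional congruence or forces all four indices to lie within distance $O(m)$ of each other. It therefore contributes $O(N^2m^2+Nm^3)$. Thus

$$\operatorname{var}\big(Q_n/(2M)\big)\sim2N/m\to2/\kappa .$$

If $\kappa=\infty$, this term of (3.12) is negligible.

For normal arguments, the fourth cumulant of $Q_n$ is a sum over the connected pairings of the 16 arguments of four copies of $\mathcal K$, with no pair inside one copy. Each pairing leaves eight indices. Write each index as $t+jm$ with $0\le t<m$, and form two loopless multigraphs on the eight indices.

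The first has the edges $ab$ and $cd$ of every copy. It is 2-regular, so it has $p\le4$ components. The second has the edge $ac$ of every copy. It has four edges and degrees at most two, so it has $p'\le6$ components. Along an edge of the first graph the values of $j$ differ cyclically by at most one. Along an edge of the second the values of $t$ agree. The pairing therefore contributes $O(N^pm^{p'})$.

If $p'=6$, the second graph has two double edges, so the copies form two couples that share their indices $\{a,c\}$. If also $p=4$, the first graph consists of double edges, so each couple shares $\{b,d\}$ as well. Such a pairing is disconnected. Since $M^4=N^2m^8$, the fourth cumulant of $Q_n/M$ is

$$O\big((N^3m^6+N^4m^5)/M^4\big)=O(N/m^2+N^2/m^3)\to0 .$$

Assertion 3.1, (3.11) and (3.12) now prove part 2.

The statistic in part 3 is consequently asymptotically normal. Its mean is $0$ under $H_0$ and $\|l\|_2^2$ under $H_1$, and its variance is

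$$\frac43-\frac{3\kappa}{4\kappa+6}=\frac{7\kappa+24}{12\kappa+18}.$$

This proves part 3. ∎
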